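\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ind}{Ind}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ck}{\mathcal{C}_k}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
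\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}

\title{Optimal Krylov iterates in interpolation norms, and the sharp near-optimality of conjugate gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be positive definite with condition number $\kappa$. We minimize the residual $r=b-Ax$ over a Krylov subspace in all the norms that interpolate between $\|A^{-1/2}r\|_2$, which CG minimizes, and $\|r\|_2$, which MINRES minimizes. We prove that the minimizers of the quadratic interpolation norms form a convex set. It is the convex hull of the curve of minimizers $z_t$ of $\|r\|_2^2+t\|A^{-1/2}r\|_2^2$, and the segment found by Hallman and Gu is the chord of this curve. For each quadratic interpolation norm some $z_t$ is optimal up to the factor $(1+\frac12\log\kappa)^{1/2}$. This order is sharp, whereas the chord can lose a factor of order $\kappa^{1/4}$. We then determine, for every real $\alpha$ and in exact arithmetic, the worst-case factor by which the best CG iterate up to step $k$ misses the Krylov optimum at step $k$ in the $A^\alpha$-norm of the error. Up to constants depending on $\alpha$, it is $\kappa^{(1-\alpha)/2}$ for $\alpha\le1$, $\sqrt{\log\kappa}$ for $1<\alpha<3/2$, $\log\kappa$ for $\alpha=3/2$, and $\kappa^{(2\alpha-3)/4}$ for $\alpha>3/2$. Finally, for any subspace with index of invariance $q$, we show that $O(q\log(2\kappa)\log(2/\epsilon))$ fixed directions suffice to correct the minimal residual solution to within $1+\epsilon$ of the optimum, for every $b$ and every interpolation norm.
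\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A$ be positive definite, let $r(x)=b-Ax$, and let $\K_k$ be the $k$th Krylov subspace of $A$ and $b$. Hallman and Gu \cite{HG}, working with normal equations, discovered that the solutions of
\begin{equation}
\label{eq:HG}
 \argmin_{x\in\K_k}\|(A+\omega I)^{-1/2}r(x)\|_2,\qquad \omega\ge0,
\end{equation}
all lie on the segment that joins the CG iterate \cite{HS} to the MINRES iterate \cite{PS}. Cambier and Sarkar \cite{CS} explained the collinearity. Over an arbitrary subspace $\Ss$, the solutions vary in at most
\[
 \Ind_A(\Ss):=\dim(\Ss+A\Ss)-\dim\Ss
\]
directions, and this \emph{index of invariance} is at most one for a Krylov subspace.

The norms in \eqref{eq:HG} are a small part of the norms that lie between those of CG and MINRES. For example, they do not include $\|A^{-s/2}r\|_2$ for $0<s<1$. They do, however, control all the others, because the square of the objective in \eqref{eq:HG} is the quadratic $K$-functional of the two end norms. This leads to three questions. Which iterates are optimal in some interpolation norm? Is there a simple family of iterates that contains a nearly optimal one for each such norm? And how good is CG in the norms that it was not designed to minimize?

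The only general bounds we know come from the equivalence of norms. They show that CG is optimal in the $A^\alpha$-norm of the error up to $\kappa^{|\alpha-1|/2}$, and that the better of CG and MINRES is optimal in a quadratic interpolation norm up to $\kappa^{1/4}$. More is known in two special cases. In the residual norm, the peak--plateau relation \cite{CG} implies that the best CG iterate up to step $k$ is optimal up to $\sqrt{k+1}$; see \cite[Theorem 5.13]{Chen}. For the weights $A^{-s}$ with $s<1$, Trench's proof of a conjecture of Askey on orthogonal expansions \cite{Trench} can be read as saying that the minimizer lies in the simplex spanned by the CG iterates.

\subsection{Contributions}

Our answers use a second family of iterates,
\begin{equation}
\label{eq:z}
 z_t:=\argmin_{x\in\K_k}\ \|r(x)\|_2^2+t\,\|A^{-1/2}r(x)\|_2^2,\qquad 0\le t\le\infty .
\end{equation}
Here $z_0$ is the MINRES iterate, and $z_\infty$ is understood to be the CG iterate. We call the $z_t$ the \emph{Pareto iterates}.
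\begin{enumerate}[(i)]
 \item We prove (Section \ref{sec:main}) that the convex hull of the Pareto iterates is exactly the set of minimizers of quadratic interpolation norms. It also contains a minimizer of every other interpolation norm. A single Pareto iterate, depending on the norm, loses only a logarithmic factor.
 \item We show (Section \ref{sec:tight}) that the logarithmic factors have the right order, that the segment of \cite{HG} can lose a factor of order $\kappa^{1/4}$, and that the class of weights in the convexity theorem cannot be enlarged.
 \item We find (Section \ref{ssec:cg}) the sharp order of the near-optimality factor of CG and of MINRES in every $A^\alpha$-norm, when the best iterate so far is used.
 \item We extend (Section \ref{ssec:index}) the results in (i) to subspaces $\Ss$ of index one, for $b\in\Ss+A\Ss$. For arbitrary $\Ss$ and $b$, we prove an approximate version of the dimension bound of \cite{CS} that covers all interpolation norms.
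\end{enumerate}
We use two classical tools: the description of a Jacobi matrix as a loaded string, due to Stieltjes and Krein \cite{GK}, and kernel polynomials \cite{Szego}. The formula for $z_t$ below is Christoffel's formula, and for $t=0$ it is minimal residual smoothing \cite{ZW}.

\subsection{The main results}

The notation is introduced in Section \ref{ssec:defn}. In brief, $\|r\|_f^2=r^*f(A)r$, and $x_f$ minimizes $\|r(x)\|_f$ over $\K_k$. The quadratic interpolation norms are those for which $f$ is a Stieltjes function. We write $r'\le_K r$ if $r'$ is no larger than $r$ in each of the norms in \eqref{eq:HG}.

\begin{theorem}
\label{thm:main}
Let $A$ be positive definite with condition number $\kappa$, let $b$ have grade $d$, and let $1\le k<d$. Put $\Ck:=\conv\{z_t\mid 0\le t\le\infty\}$ and $\rho:=\|r(z_\infty)\|_2/\|r(z_0)\|_2$. Then $1\le\rho\le\sqrt\kappa$, and the following hold.
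\begin{enumerate}[(i)]
 \item $\{x_f\mid f\text{ is a Stieltjes function}\}=\Ck$.
 \item For every $x\in\K_k$ there is $\hat x\in\Ck$ with $r(\hat x)\le_K r(x)$. If $x\in\Ck$, then no $\hat x\in\K_k$ other than $x$ satisfies this inequality.
 \item For every Stieltjes function $f$,
 \[
  \min_{0\le t\le\infty}\|r(z_t)\|_f\le\sqrt{1+\log\rho}\ \min_{x\in\K_k}\|r(x)\|_f .
 \]
 \item For every $x\in\K_k$ there is one $t$ such that $\tn{r(z_t)}\le(1+2\log\rho)\,\tn{r(x)}$ in all interpolation norms.
\end{enumerate}
\end{theorem}

By (ii), $\Ck$ is the set of iterates that cannot be improved in all the problems \eqref{eq:HG} at once. It is determined by the first $k$ steps of CG, although an individual $x_f$ in general is not. The factor in (iii) is less than $4.5$ whenever $\kappa\le10^{16}$.

For the second result, let $x_0=0,x_1,x_2,\dots$ be the CG iterates, let $x_*=A^{-1}b$, and write $\|e\|_{A^\alpha}=\|A^{\alpha/2}e\|_2$. Define
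\[
 \Gamma_\alpha(\kappa):=\sup\ \frac{\min_{0\le j\le k}\|x_*-x_j\|_{A^\alpha}}{\min_{x\in\K_k}\|x_*-x\|_{A^\alpha}},
\]
where the supremum is over positive definite $A$ of any size with condition number at most $\kappa$, all $b$, and all $1\le k<d$.

\begin{theorem}
\label{thm:cg}
For every real $\alpha$ and all $\kappa\ge2$, with constants depending only on $\alpha$,
\[
 \Gamma_\alpha(\kappa)\asymp
 \begin{cases}
  \kappa^{(1-\alpha)/2}, & \alpha\le1,\\
  \sqrt{\log\kappa}, & 1<\alpha<3/2,\\
  \log\kappa, & \alpha=3/2,\\
  \kappa^{(2\alpha-3)/4}, & \alpha>3/2.
 \end{cases}
\]
The same quantity for MINRES equals $\Gamma_{\alpha-1}(\kappa)$.
\end{theorem}

Thus, if some vector of $\K_k$ has error $\epsilon$ in the $A^\alpha$-norm, then CG reaches the error $\Gamma_\alpha(\kappa)\epsilon$ within $k$ steps. The loss is less than any power of $\kappa$ exactly when $1\le\alpha\le3/2$. Both theorems concern exact arithmetic. They assert that a good $t$ or $j$ exists, and do not give a rule for recognizing it at step $k$.

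\subsection{Outline of the paper}

Section \ref{sec:prelim} defines the norms and expresses them in coordinates given by the CG iterates. Theorem \ref{thm:main} is proved in Section \ref{sec:main}, and its sharpness is the subject of Section \ref{sec:tight}. Section \ref{sec:app} contains a recurrence for $z_t$, the proof of Theorem \ref{thm:cg}, and the results for general subspaces. Section \ref{sec:open} lists some open problems.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Definitions and notation}
\label{ssec:defn}

We work over $\F=\mathbb R$ or $\mathbb C$. The matrix $A\in\F^{n\times n}$ is Hermitian positive definite, with extreme eigenvalues $\lmin,\lmax$, and $\kappa=\lmax/\lmin$. We put $\K_k=\K_k(A,b)=\operatorname{span}\{b,\dots,A^{k-1}b\}$. The \emph{grade} of $b$ is $d=\max_k\dim\K_k$. The symbol $\preceq$ denotes the Loewner order, while $\le$ between real vectors or matrices is meant entrywise. The unit coordinate vectors are $e_0,e_1,\dots$, and $\one$ is the vector of ones. Logarithms are natural unless a base is shown.

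\subsubsection{Stieltjes functions}
For $\lambda>0$ and $0\le\omega,t\le\infty$ let
\[
 \varphi_\omega(\lambda):=\frac{1+\omega}{\lambda+\omega},\qquad
 g_t(\lambda):=\frac1{\lambda\varphi_t(\lambda)}=\frac{1+t/\lambda}{1+t},
\]
with $\varphi_\infty=1$ and $g_\infty=1/\lambda$. A \emph{Stieltjes function} is a function $f=\int\varphi_\omega\,d\nu(\omega)$, where $\nu$ is a nonzero finite positive measure on $[0,\infty]$. Examples are $\varphi_\omega$, $g_t$, and
\begin{equation}
\label{eq:power}
 \lambda^{-s}=\frac{\sin\pi s}{\pi}\int_0^\infty\frac{\omega^{-s}}{\lambda+\omega}\,d\omega,\qquad 0<s<1.
\end{equation}
A positive function $f$ is a Stieltjes function if and only if $1/(\lambda f(\lambda))$ is one \cite[Theorems 6.2 and 7.3]{SSV}. In other words, the Stieltjes functions are exactly the functions that satisfy
\begin{equation}
\label{eq:dual}
 \frac1f=\int_{[0,\infty]}\frac{d\sigma(t)}{g_t}
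\end{equation}
for some nonzero finite positive measure $\sigma$.

\subsubsection{Interpolation norms}
For a positive function $f$ let $\|r\|_f:=(r^*f(A)r)^{1/2}$, and for $\omega\ge0$ let
\[
 K_\omega(r):=r^*(A+\omega I)^{-1}r .
\]
For $\omega>0$, this is the minimum of $\|A^{-1/2}r'\|_2^2+\omega^{-1}\|r''\|_2^2$ over all splittings $r=r'+r''$.

\begin{definition}
We write $r'\le_K r$ if $K_\omega(r')\le K_\omega(r)$ for all $\omega\ge0$. A norm $\tn{\cdot}$ on $\F^n$ is an \emph{interpolation norm} if $r'\le_K r$ implies $\tn{r'}\le\tn r$. The norms $\|\cdot\|_f$ with $f$ a Stieltjes function have this property, and we call them the \emph{quadratic interpolation norms}.
\end{definition}

Two theorems justify these names over $\mathbb C$. Ameur \cite{Ameur} proved that the interpolation norms are precisely those in which every common contraction of $\|\cdot\|_2$ and $\|A^{-1/2}\cdot\|_2$ is a contraction. Donoghue \cite{Don} proved that the ones induced by an inner product are precisely the quadratic ones above. Our proofs use only the definition.

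\subsection{Problem statement}

We fix $1\le k<d$, since for $k\ge d$ the subspace $\K_k$ contains $x_*$. For a positive function $f$, the minimizer $x_f$ of $\|r(x)\|_f$ over $\K_k$ is unique, and is characterized by
\begin{equation}
\label{eq:opt}
 f(A)\,r(x_f)\perp A\K_k .
\end{equation}
Problem \eqref{eq:HG} is the case $f=\varphi_\omega$, and \eqref{eq:z} is the case $f=g_t$. We want to locate all the $x_f$ relative to the $z_t$ and to the CG iterates.

\subsection{Coordinates given by the CG iterates}
\label{ssec:string}

We recall some facts from \cite{HS}. The CG residuals $r_j=r(x_j)$, $0\le j<d$, are an orthogonal basis of $\K_d$, and $r_d=0$. The steps $x_{j+1}-x_j$, $0\le j<d$, are an $A$-orthogonal basis of $\K_d$. Also $r_j=\pi_j(A)b$, where $\pi_j$ has degree $j$, has positive zeros, and satisfies $\pi_j(0)=1$. Put
\[
 m_j:=\|r_j\|_2^{-2},\qquad \Delta_j:=\|x_{j+1}-x_j\|_A^2,\qquad R:=\begin{bmatrix}r_0&\cdots&r_{d-1}\end{bmatrix}.
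\]
Let $M=\diag(m_j)$, and define the real symmetric tridiagonal matrix $L$ by
\[
 u^*Lu=\sum_{j=0}^{d-1}\frac{|u_j-u_{j+1}|^2}{\Delta_j},\qquad u_d:=0 .
\]
Every $x\in\K_k$ is uniquely of the form $\sum_{j\le k}c_jx_j$ with $\sum_j c_j=1$. We call $c$, padded with zeros, the \emph{coordinates} of $x$. Then $r(x)=Rc$.

\begin{lemma}
\label{lem:string}
The following hold.
\begin{enumerate}[(i)]
 \item On $\K_d$ we have $A=RLR^*$. For $c\in\F^d$,
 \begin{gather}
  \|Rc\|_2^2=\sum_j\frac{|c_j|^2}{m_j},\qquad K_0(Rc)=\sum_j\Delta_j|c_0+\dots+c_j|^2,\label{eq:ends}\\
  K_\omega(Rc)=c^*(L+\omega M)^{-1}c=\max_{u\ne0}\frac{|c^*u|^2}{u^*(L+\omega M)u}.\label{eq:green}
 \end{gather}
 \item For every Stieltjes function $f$, the matrix $G_f:=R^*f(A)R$ is entrywise nonnegative. If $0\le c'\le c$, then $Rc'\le_K Rc$.
 \item Any positive numbers $m_j,\Delta_j$, $0\le j<d$, occur for $A=M^{-1/2}LM^{-1/2}$ and $b=m_0^{-1/2}e_0$. For this pair, $r_j=m_j^{-1/2}e_j$.
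\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $v\in\K_d$ put $u=R^*v$, so that $(x_{j+1}-x_j)^*Av=u_j-u_{j+1}$. Parseval's identity in the two bases gives $\|v\|_2^2=u^*Mu$ and $v^*Av=u^*Lu$. Since $\K_d$ is invariant, $A+\omega I=R(L+\omega M)R^*$ on $\K_d$, and \eqref{eq:green} follows. Formula \eqref{eq:ends} follows from orthogonality and from $A^{-1}r_j=\sum_{i\ge j}(x_{i+1}-x_i)$.

(ii) The matrix $L+\omega M$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. So is $R^*R=M^{-1}$. Both statements now follow from \eqref{eq:green}.

(iii) Here $A$ is an unreduced tridiagonal matrix, so $\K_j=\operatorname{span}\{e_0,\dots,e_{j-1}\}$. Put $\tilde r_j=m_j^{-1/2}e_j$, $\tilde r_d=0$, and $v_j=\Delta_jM^{1/2}(e_0+\dots+e_j)\in\K_{j+1}$. Then $Av_j=\tilde r_j-\tilde r_{j+1}$. Hence $\tilde r_j$ is the residual of $v_0+\dots+v_{j-1}\in\K_j$. It is orthogonal to $\K_j$, so it is the CG residual. Finally, $v_j^*Av_j=\Delta_j$.
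\end{proof}

The polynomials $\pi_j(-t)$ have positive coefficients. For $0\le j\le k$ define
\begin{equation}
\label{eq:c}
 h_j(t):=\frac{\pi_j(-t)}{\pi_k(-t)},\qquad w(t):=\sum_{j=0}^km_jh_j(t),\qquad c_j(t):=\frac{m_jh_j(t)}{w(t)} .
\end{equation}
These functions are continuous on $[0,\infty]$, and $c(t)$ is a probability vector with $c(\infty)=e_k$. We will see that $c(t)$ is the coordinate vector of $z_t$. We also need the grid
\[
 \T:=\{2^\ell\lmin\mid 0\le\ell\le\lceil\log_2\kappa\rceil\}\cup\{\infty\},
\]
and we write $t^+$ for the least point of $\T$ that is at least $t$.

\begin{lemma}
\label{lem:weights}
The following hold.
\begin{enumerate}[(i)]
 \item $h_{j+1}(t)-h_j(t)=t\,w(t)\,\Delta_j\,(c_0(t)+\dots+c_j(t))$ for $j<k$ and $t<\infty$.
 \item If $t\le t'$, then $w(t')\le w(t)$ and $c(t)\ge\dfrac{w(t')}{w(t)}\,c(t')$.
 \item $c(t)\ge\frac12c(t^+)$ for all $t\in[0,\infty]$.
\end{enumerate}
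\end{lemma}

\begin{proof}
(i) Applying $A=RLR^*$ to $m_jr_j$ gives $\lambda m_j\pi_j(\lambda)=\sum_iL_{ji}\pi_i(\lambda)$ for $j<k$. This is an identity of polynomials because $k<d$. At $\lambda=-t$ it says that rows $0,\dots,k-1$ of $(L+tM)h(t)$ vanish. Add rows $0,\dots,j$.

(ii) Let $L',M'$ be the leading $k\times k$ blocks of $L,M$, and let $h'=(h_0,\dots,h_{k-1})^\top$. As $h_k=1$, the same rows give
\[
 (L'+tM')\,h'(t)=\Delta_{k-1}^{-1}e_{k-1}=L'\one .
\]
The inverse of $L'+tM'$ is entrywise nonnegative, so $\partial_th'=-(L'+tM')^{-1}M'h'\le0$. Thus every $h_j$ is nonincreasing in $t$, which proves (ii).

(iii) Put $T=M'^{-1/2}L'M'^{-1/2}$ and $y=M'^{1/2}\one$. Then
\[
 w(t)=m_k+y^\top T(T+tI)^{-1}y .
\]
The matrix $T$ is a compression of $A$, so its eigenvalues lie in $[\lmin,\lmax]$. It follows that $tw(t)$ is nondecreasing and that $w(\lmin)\ge w(0)/2$. Moreover $y^\top Ty=\Delta_{k-1}^{-1}\le L_{kk}\le\lmax m_k$, so $w(\lmax)\le2m_k=2w(\infty)$. These three facts give $w(t^+)\ge w(t)/2$ for all $t$. Now apply (ii).
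\end{proof}

\section{Proof of the main result}
\label{sec:main}

The first step turns the representation \eqref{eq:dual} of the weight into a representation of the minimizer.

\begin{proposition}
\label{prop:mix}
The coordinates of $z_t$ are $c(t)$. If $f$ satisfies \eqref{eq:dual}, there is a positive continuous function $a_f$ on $[0,\infty]$ such that
\begin{equation}
\label{eq:mix}
 x_f=\int z_t\,a_f(t)\,d\sigma(t),\qquad\int a_f(t)\,d\sigma(t)=1 .
\end{equation}
For each $t$, the number $a_f(t)$ depends continuously on the values of $f$ on the spectrum of $A$.
\end{proposition}

\begin{proof}
Let $\mu$ be the spectral measure of $b$, defined by $\int\psi\,d\mu=b^*\psi(A)b$. It has $d$ atoms. Put $d\mu_f=\lambda f(\lambda)\,d\mu$, and write $r(x_f)=p(A)b$ with $\deg p\le k$ and $p(0)=1$. By \eqref{eq:opt}, $p$ is orthogonal in $L^2(\mu_f)$ to all polynomials of degree less than $k$. So $p$ is the $k$th orthogonal polynomial of $\mu_f$. It has $k$ positive zeros, and $p(-t)$ has degree $k$ and positive coefficients.

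Let $j\le k$ and $t<\infty$. The polynomial $\pi_j-\frac{\pi_j(-t)}{p(-t)}\,p$ vanishes at $-t$. Its product with $\varphi_t$ is therefore a polynomial of degree less than $k$, and is orthogonal to $p$. Hence
\begin{equation}
\label{eq:key}
 \int p\,\pi_j\,\varphi_t\,d\mu_f=\frac{\pi_j(-t)}{p(-t)}\int p^2\varphi_t\,d\mu_f .
\end{equation}
This extends to $t=\infty$ by continuity. Define
\[
 a_f(t):=w(t)\,\frac{\pi_k(-t)}{p(-t)}\int p^2\varphi_t\,d\mu_f .
\]
This function is positive and continuous on $[0,\infty]$. It depends continuously on $f$ because $p$ does.

Equation \eqref{eq:dual} says that $\lambda f(\lambda)\int\varphi_t(\lambda)\,d\sigma(t)=1$. By \eqref{eq:key}, the $j$th coordinate of $x_f$ is therefore
\[
 m_j\,r_j^*r(x_f)=m_j\int p\,\pi_j\,d\mu
 =m_j\iint p\,\pi_j\,\varphi_t\,d\mu_f\,d\sigma(t)=\int c_j(t)\,a_f(t)\,d\sigma(t).
\]
Summing over $j$ gives $\int a_f\,d\sigma=1$. The case $f=g_t$, $\sigma=\delta_t$ shows that $z_t$ has coordinates $c(t)$, and then \eqref{eq:mix} follows.
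\end{proof}

\begin{remark}
For $f=\varphi_\omega$, the function $1/f$ is a combination of $1/g_0=1$ and $1/g_\infty=\lambda$. So $\sigma$ is supported on $\{0,\infty\}$, and \eqref{eq:mix} is the theorem of Hallman and Gu.

By \eqref{eq:c}, the real affine functions of $z_t$ are exactly the quotients $P(t)/\sum_{j\le k}m_j\pi_j(-t)$, where $P$ is a real polynomial of degree at most $k$. Thus the Pareto iterates form an arc of a rational normal curve, and $\Ck$ is compact of dimension $k$. For $k\ge2$, the choice $P(t)=t$ shows that the segment of Hallman and Gu is an edge of $\Ck$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The optimality of MINRES gives $\rho\ge1$. That of CG gives
\[
 \|r_k\|_2^2\le\lmax K_0(r_k)\le\lmax K_0(r(z_0))\le\kappa\|r(z_0)\|_2^2,
\]
so $\rho\le\sqrt\kappa$.

(i) By Proposition \ref{prop:mix}, every $x_f$ lies in $\Ck$. Conversely, fix finitely many points $t_1,\dots,t_N$. For $\sigma$ in the probability simplex of $\mathbb R^N$, define a Stieltjes function by $1/f_\sigma=\sum_i\sigma_i/g_{t_i}$, and put $\Psi_i(\sigma)=\sigma_i\,a_{f_\sigma}(t_i)$. Then $x_{f_\sigma}=\sum_i\Psi_i(\sigma)z_{t_i}$. The map $\Psi$ is continuous and sends each face of the simplex into itself, so it is onto by Lemma \ref{lem:onto}. Hence every convex combination of the $z_{t_i}$ is some $x_{f_\sigma}$.

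(ii) By (i), for each Stieltjes function $f$ the compact convex set $r(\Ck)$ contains a vector of $f$-norm at most $\|r(x)\|_f$. Lemma \ref{lem:minimax} then gives $\hat x$. If $x\in\Ck$, then $x=x_f$ for some $f$. In that case $r(\hat x)\le_K r(x)$ implies $\|r(\hat x)\|_f\le\|r(x_f)\|_f$, and so $\hat x=x$.

(iii) By \eqref{eq:ends}, $\|r(z_0)\|_2^2=1/w(0)$ and $\|r(z_\infty)\|_2^2=1/w(\infty)$. Therefore $y(t):=\log(w(t)/w(\infty))$ is a continuous nonincreasing map of $[0,\infty]$ onto $[0,\Lambda]$, where $\Lambda=2\log\rho$. Let $\beta=\min_t\|r(z_t)\|_f$. For $t\le t'$, Lemmas \ref{lem:string}(ii) and \ref{lem:weights}(ii) give
\[
 c(t)^\top G_f\,c(t')\ge e^{y(t')-y(t)}\,c(t')^\top G_f\,c(t')\ge e^{-|y(t)-y(t')|}\beta^2 .
\]
Let $\tau$ be the image under $y$ of the probability measure $a_f\,d\sigma$. For measures on $[0,\Lambda]$ write $\langle\xi,\xi'\rangle=\iint e^{-|v-v'|}\,d\xi(v)\,d\xi'(v')$. By \eqref{eq:mix},
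\[
 \|r(x_f)\|_f^2\ge\beta^2\langle\tau,\tau\rangle .
\]
Now let $\xi=\frac12(\delta_0+\delta_\Lambda+dv)$ on $[0,\Lambda]$. It has mass $1+\Lambda/2$, and $\int e^{-|v-v'|}\,d\xi(v')=1$ for every $v\in[0,\Lambda]$. The kernel $e^{-|v-v'|}$ is positive definite, so the Cauchy--Schwarz inequality gives
\[
 1=\langle\tau,\xi\rangle^2\le\langle\tau,\tau\rangle\,(1+\Lambda/2).
\]
This proves (iii).

(iv) By (ii) we may assume that $x=\sum_i\tau_iz_{t_i}$ is a convex combination. Let $c$ be its coordinate vector. For $v\in[0,\Lambda]$, let $t(v)$ be the largest $t$ with $y(t)=v$. By Lemma \ref{lem:weights}(ii),
\[
 c\ge\theta(v)\,c(t(v)),\qquad\text{where }\ \theta(v):=\sum_{i:\,y(t_i)\ge v}\tau_i\,e^{v-y(t_i)} .
\]
Termwise integration gives $\theta(0)+\int_0^\Lambda\theta(v)\,dv=1$. So $\theta(v)\ge1/(1+\Lambda)$ for some $v$. For this $v$, Lemma \ref{lem:string}(ii) gives $r(z_{t(v)})\le_K(1+\Lambda)\,r(x)$.
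\end{proof}

The same positivity gives two finite inequalities. For $f=1$, the first is an equality, namely the peak--plateau relation.

\begin{corollary}
\label{cor:sum}
For every Stieltjes function $f$,
\[
 \|r(x_f)\|_f^{-2}\le\sum_{j=0}^k\|r_j\|_f^{-2},\qquad
 \|r(x_f)\|_f^{-2}\le4\sum_{t\in\T}\|r(z_t)\|_f^{-2}.
\]
In particular $\min_{j\le k}\|r_j\|_f\le\sqrt{k+1}\,\|r(x_f)\|_f$, whatever the condition number.
\end{corollary}

\begin{proof}
Let $c$ be the coordinate vector of $x_f$. Suppose that $c\ge\theta\sum_i\tau_ic^{(i)}$, where $\theta>0$, the $c^{(i)}$ are probability vectors, and so is $\tau$. Since $G_f\ge0$, we may drop cross terms, and then the Cauchy--Schwarz inequality gives
\[
 \|Rc\|_f^2\ge\theta^2\sum_i\tau_i^2\|Rc^{(i)}\|_f^2\ge\theta^2\Big(\sum_i\|Rc^{(i)}\|_f^{-2}\Big)^{-1}.
\]
By \eqref{eq:mix} this applies to the vectors $e_0,\dots,e_k$ with $\theta=1$. By Lemma \ref{lem:weights}(iii) it also applies to the vectors $c(t)$, $t\in\T$, with $\theta=1/2$.
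\end{proof}

\section{Tightness of bounds}
\label{sec:tight}

The examples in this section are specified through Lemma \ref{lem:string}(iii).

\subsection{The logarithmic factors}

The next result shows that the orders in Theorem \ref{thm:main}(iii) and (iv) cannot be improved, even if Pareto iterates of earlier steps are allowed.

\begin{proposition}
\label{prop:log}
Fix $0<s<1$, and consider the interpolation norm $\tn r:=\sup_{\omega>0}(\omega^{1-s}K_\omega(r))^{1/2}$. There is a constant $C=C(s)$ with the following property. For every $d\ge2$ there are $A$ and $b$ with $\log\kappa\le Cd$ such that, for $k=d-1$,
\[
 \|A^{-s/2}r(z)\|_2\ge\frac{\sqrt d}{C}\min_{x\in\K_k}\|A^{-s/2}r(x)\|_2,\qquad
 \tn{r(z)}\ge\frac dC\min_{x\in\K_k}\tn{r(x)}
\]
whenever $z$ is one of $x_0,\dots,x_k$ or a Pareto iterate of a step $k'\le k$.
\end{proposition}

\begin{proof}
Implied constants depend only on $s$. Take $\lambda_j=4^{j/(1-s)}$, $m_j=\lambda_j^{-s}$ and $\Delta_j=\lambda_j^{s-1}=4^{-j}$. With $v_j=2^ju_j$ we have $u^*Lu=\sum_j|v_j-\frac12v_{j+1}|^2$, so
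\[
 \tfrac14\diag(m_j\lambda_j)\preceq L\preceq\tfrac94\diag(m_j\lambda_j).
\]
Thus $\kappa\le9\lambda_{d-1}$, and \eqref{eq:green} gives $K_\omega(Rc)\asymp\sum_j|c_j|^2\lambda_j^s/(\lambda_j+\omega)$. By \eqref{eq:power}, and because the $\lambda_j$ are a geometric sequence,
\[
 \|A^{-s/2}Rc\|_2\asymp\|c\|_2,\qquad\tn{Rc}\asymp\|c\|_\infty .
\]
For $c=\one/d$ these have orders $d^{-1/2}$ and $d^{-1}$. It remains to show that the coordinates $c$ of $z$ satisfy $\|c\|_\infty\gtrsim1$. This is clear for CG iterates.

Let $z$ be the Pareto iterate of step $k'$ with parameter $t<\infty$. The objective in \eqref{eq:z} is comparable to $\sum_j|c_j|^2\gamma_j$, where $\gamma_j=\lambda_j^s+t4^{-j}$. Let $i$ minimize $\gamma_j$ over $0\le j\le k'$. If $i<k'$, then $\gamma_{i+1}\ge\gamma_i$ gives $\lambda_i^s\gtrsim\gamma_i$. If $i>0$, then $\gamma_{i-1}\ge\gamma_i$ gives $t4^{-i}\gtrsim\gamma_i$. Hence $\gamma_j\gtrsim\vartheta^{|j-i|}\gamma_i$ for $j\le k'$, with $\vartheta=\vartheta(s)>1$. Comparing $z$ with $x_i$ gives $\sum_jc_j^2\gamma_j\lesssim\gamma_i$, so $c_j\lesssim\vartheta^{-|j-i|/2}$. As $\sum_jc_j=1$, a bounded number of the coordinates carry half of the sum.
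\end{proof}

\subsection{The chord cannot replace the curve}

\begin{example}
Let $B\ge1$, $d=3$, $k=2$, $(m_0,m_1,m_2)=(1,1,1/B)$ and $(\Delta_0,\Delta_1,\Delta_2)=(B,1,1)$. Then $\tr A=2B+1+2/B$ and $\tr A^{-1}=B+4+1/B$, so $\kappa\le30B^2$. Take $f=1+1/\lambda$. By \eqref{eq:ends}, $\|r_1\|_f^2=3$. Every point on the line through $z_0$ and $z_\infty$ has coordinates $(a,a,1-2a)$, so its squared $f$-norm of the residual is at least $B(|a|^2+|1-2a|^2)\ge B/5$. The whole line therefore misses the optimum by a factor of at least $\sqrt{B/15}\ge\kappa^{1/4}/10$.
\end{example}

\subsection{The class of weights}

\begin{proposition}
Let $f$ be a positive function, and let $k=d-1\ge1$. Then $x_f\in\Ck$ if and only if $f$ agrees with a Stieltjes function on the eigenvalues of $A|_{\K_d}$.
\end{proposition}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}(i). For necessity, let $y$ span the orthogonal complement of $A\K_{d-1}$ in $\K_d$, scaled so that $y^*b=1$. Then $y^*r(x)=1$ for $x\in\K_k$. By \eqref{eq:opt}, $r(x_f)$ is a positive multiple of $f(A)^{-1}y$, and $r(z_t)$ is a positive multiple of $g_t(A)^{-1}y$. So $x_f\in\Ck$ gives
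\[
 f(A)^{-1}y=\sum_i\sigma_i\,g_{t_i}(A)^{-1}y,\qquad\sigma_i\ge0 .
\]
By \eqref{eq:dual}, it suffices to show that $y$ has a nonzero component along each of the $d$ eigenvectors of $A|_{\K_d}$. Suppose that the $i$th component vanishes, and let $l\ne i$. Let $\pi$ have degree $d-2$ and vanish at all the eigenvalues except the $i$th and the $l$th. Then $y\perp A\pi(A)b$ shows that the $l$th component vanishes too. Hence $y=0$, a contradiction.
\end{proof}

\section{Applications}
\label{sec:app}

\subsection{Computing the Pareto iterates}

Fix $t<\infty$, and indicate the step by a superscript. By \eqref{eq:c} and Lemma \ref{lem:weights}(i), starting from $w^{(0)}=m_0$ and $z_t^{(0)}=0$,
\[
 w^{(k)}=m_k+\frac{w^{(k-1)}}{1+t\Delta_{k-1}w^{(k-1)}},\qquad
 z_t^{(k)}=z_t^{(k-1)}+\frac{m_k}{w^{(k)}}\big(x_k-z_t^{(k-1)}\big).
\]
The number $\Delta_j$ is the CG step length times $\|r_j\|_2^2$. So each value of $t$ costs one extra vector, and no extra inner products or products with $A$. By Lemmas \ref{lem:string}(ii) and \ref{lem:weights}(iii), restricting $t$ to the $\lceil\log_2\kappa\rceil+2$ points of $\T$ at most doubles the factors in Theorem \ref{thm:main}(iii) and (iv).

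\subsection{Near-optimality of CG}
\label{ssec:cg}

To prove Theorem \ref{thm:cg}, we replace a Pareto iterate by a randomly chosen CG iterate. The exponent $1/2$ in the next lemma is the source of the threshold $\alpha=3/2$.

\begin{lemma}
\label{lem:sample}
There is an absolute constant $C$ such that for every $t\in(0,\infty]$ there are $t_*\in[t/4,\infty]$ and a probability vector $\eta$ on $\{0,\dots,k\}$ with
\[
 \sum_j\eta_jK_\omega(r_j)\le
 \begin{cases}
  C\,K_\omega(r(z_t)), & 0\le\omega\le t_*,\\
  C\,(t_*/\omega)^{1/2}\,K_{t_*}(r(z_t)), & \omega>t_* .
 \end{cases}
\]
\end{lemma}

\begin{proof}
For $t=\infty$ take $\eta=e_k$ and $t_*=\infty$. Now let $t<\infty$, and omit the argument $t$ from $h$, $w$ and $c$. For $i\le j\le k$ write $c[i,j]=c_i+\dots+c_j$ and $D(i,j)=\Delta_i+\dots+\Delta_{j-1}=\|x_j-x_i\|_A^2$. Lemma \ref{lem:weights}(i) shows that $0<h_0\le\dots\le h_k=1$ and that
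\begin{equation}
\label{eq:flux}
 tw\,c[0,i]\,D(i,j)\le h_j-h_i\le tw\,D(i,j).
\end{equation}

\emph{Step 1: A lower bound.} We claim that for $i\le j<k$,
\begin{equation}
\label{eq:test}
 K_\omega(Rc)\ge\frac{c[i,j]^2}{(t+\omega)w/h_i+1/D(j,k)} .
\end{equation}
In \eqref{eq:green}, take $u_l=h_l/h_i$ for $l\le i$, $u_l=1$ for $i\le l\le j$, $u_l=D(l,k)/D(j,k)$ for $j\le l\le k$, and $u_l=0$ for $l>k$. Then $c^\top u\ge c[i,j]$. Since $u_l^2\le h_l/h_i$ for $l\le k$, we have $u^\top Mu\le w/h_i$. By \eqref{eq:flux}, the terms of $u^\top Lu$ with $l<i$ add up to at most $tw(h_i-h_0)/h_i^2\le tw/h_i$. The other terms add up to $1/D(j,k)$. This proves \eqref{eq:test}.

\emph{Step 2: Choice of a window.} We find an interval of indices $J=[i,j]$ and a number $\bar m>0$ such that, with $D=D(i,j)$,
\begin{equation}
\label{eq:window}
 c[i,j]\ge\tfrac18,\qquad c_l\le\frac{m_l}{\bar m}\ \ (l\in J),\qquad t\bar mD\le4,\qquad
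 K_\omega(Rc)\ge\frac{D}{192\,(1+\omega\bar mD)} .
\end{equation}
The last inequality is trivial if $D=0$, so we assume $D>0$ when checking it. Let $i_1,i_2,i_3,i_4$ be the least indices $l$ at which $c[0,l]$ reaches $\frac14,\frac12,\frac34,\frac78$. Then $c[i_1,i_2]$ and $c[i_2,i_3]$ are at least $\frac14$, while $c[i_3,i_4]$ and $c[i_4,k]$ are at least $\frac18$.

Suppose first that $h_{i_3}\le\frac12$. Take $J=[i_1,i_2]$ and $\bar m=w/h_{i_2}$. The first three conditions follow from \eqref{eq:c} and \eqref{eq:flux}. Also $1/D(i_3,k)\le2tw\le t\bar m$ by \eqref{eq:flux}. So \eqref{eq:test} for the pair $(i_2,i_3)$ gives
\[
 K_\omega(Rc)\ge\frac{1/16}{(2t+\omega)\bar m}\ge\frac{1/16}{\omega\bar m+8/D}.
\]

Suppose next that $h_{i_3}>\frac12$. Take $J=[i_4,k]$ and $\bar m=w$. The first two conditions hold, and \eqref{eq:flux} gives $t\bar mD\le1$. So \eqref{eq:test} for the pair $(i_3,i_4)$ gives
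\[
 K_\omega(Rc)\ge\frac{1/64}{2(t+\omega)\bar m+1/D}\ge\frac{1/64}{2\omega\bar m+3/D}.
\]
In both cases \eqref{eq:window} holds.

\emph{Step 3: Averaging over the window.} Let $\eta$ be the restriction of $c$ to $J$, normalized to have sum one, and let $t_*=1/(\bar mD)\in[t/4,\infty]$. By \eqref{eq:window},
\begin{equation}
\label{eq:D}
 \eta\le8c,\qquad D\le384\,K_\omega(Rc)\quad\text{for }\omega\le t_* .
\end{equation}
If $\zeta$ is a probability vector supported in an interval $[i',j']$, then
\begin{equation}
\label{eq:var}
 \sum_l\zeta_lK_\omega(r_l)=K_\omega(R\zeta)+\sum_l\zeta_lK_\omega(r_l-R\zeta)\le K_\omega(R\zeta)+D(i',j').
\end{equation}
Indeed, $K_\omega$ is convex, and $K_\omega(r_l-r_{l'})\le\|x_l-x_{l'}\|_A^2\le D(i',j')$ for $l,l'\in[i',j']$. For $\omega\le t_*$ we take $\zeta=\eta$. By \eqref{eq:D} and Lemma \ref{lem:string}(ii), the right-hand side of \eqref{eq:var} is then at most $448\,K_\omega(Rc)$.

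For $\omega>t_*$, let $N=\lceil(\omega/t_*)^{1/2}\rceil$. Split $[0,D]$ into $N$ equal parts, and group the indices $l\in J$ according to the part that contains $D(i,l)$. This splits $J$ into at most $N$ intervals $Q=[i',j']$ with $D(i',j')\le D/N$. Let $\eta(Q)=\sum_{l\in Q}\eta_l$, and let $\zeta$ be the normalized restriction of $\eta$ to $Q$. Since $\eta_l\le8m_l/\bar m$,
\[
 K_\omega(R\zeta)\le\frac1\omega\sum_{l\in Q}\frac{\zeta_l^2}{m_l}\le\frac{8}{\omega\bar m\,\eta(Q)} .
\]
Multiplying \eqref{eq:var} by $\eta(Q)$ and summing over $Q$, we obtain
\[
 \sum_l\eta_lK_\omega(r_l)\le\frac{8N}{\omega\bar m}+\frac DN\le17\,(t_*/\omega)^{1/2}D .
\]
Finally, apply \eqref{eq:D} with $\omega=t_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cg}]
Implied constants depend only on $\alpha$. Put $s=2-\alpha$ and $f(\lambda)=\lambda^{-s}$, so that $\|x_*-x\|_{A^\alpha}=\|r(x)\|_f$.

\emph{Upper bounds for $1<\alpha<2$.} Here $0<s<1$. For $0<\lambda\le\lmax$ we have $\int_0^{\lmax}\omega^{-s}(\lambda+\omega)^{-1}d\omega\asymp\lambda^{-s}$, and so
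\begin{equation}
\label{eq:trunc}
 \|r\|_f^2\asymp\int_0^{\lmax}K_\omega(r)\,\omega^{-s}\,d\omega .
\end{equation}
Also $\omega^{1-s}K_\omega(r)\le\|r\|_f^2$ for every $\omega>0$, because $\omega^{1-s}\lambda^s\le\lambda+\omega$. Insert the bounds of Lemma \ref{lem:sample} into \eqref{eq:trunc}, and substitute $\omega=t_*v$ in the range $\omega>t_*$. For $t=2^\ell\lmin\in\T$ this gives
\[
 \min_{j\le k}\|r_j\|_f^2\le\sum_j\eta_j\|r_j\|_f^2\lesssim\Phi_\ell\,\|r(z_t)\|_f^2,\qquad
 \Phi_\ell:=1+\int_1^{4\kappa2^{-\ell}}v^{-1/2-s}\,dv .
\]
Since $z_\infty=x_k$, the second inequality of Corollary \ref{cor:sum} now yields
\[
 \frac{\min_{j\le k}\|r_j\|_f^2}{\|r(x_f)\|_f^2}\lesssim1+\sum_{\ell=0}^{\lceil\log_2\kappa\rceil}\Phi_\ell\lesssim
 \begin{cases}
  \log(2\kappa), & s>1/2,\\
  \log^2(2\kappa), & s=1/2,\\
  \kappa^{1/2-s}, & s<1/2.
 \end{cases}
\]
Taking square roots gives the claimed bounds.

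\emph{Upper bounds for the other $\alpha$.} Equivalence of norms gives $\Gamma_\alpha(\kappa)\le\kappa^{|\alpha-\alpha'|/2}\,\Gamma_{\alpha'}(\kappa)$. For $\alpha\le1$ use $\alpha'=1$ and $\Gamma_1=1$. For $\alpha\ge2$ use $\alpha'=7/4$.

For the lower bounds we may assume that $\kappa$ is large, since $\Gamma_\alpha\ge1$. The case $1<\alpha<3/2$ is Proposition \ref{prop:log}.

\emph{Lower bound for $\alpha\le1$.} Take $A=\diag(1,\kappa)$, $b=(1,\kappa^{-1/2})^\top$ and $k=1$. Then $x_1=\frac12(1+\kappa^{-1})b$, so the errors of $x_0$ and $x_1$ both have first entry at least $1/4$. On the other hand, $\|x_*-b\|_{A^\alpha}\le\kappa^{(\alpha-1)/2}$.

\emph{Lower bound for $\alpha>3/2$.} Take $m_j=\Delta_j=1$, so that $A=L\preceq4I$ and $r_j=e_j$. With $\vartheta=\pi/(2d+1)$, the positive vector $u_j=\cos((j+\frac12)\vartheta)$ is an eigenvector for $\lmin=4\sin^2(\vartheta/2)$. Thus the condition number has order $d^2$. Take $k=d-1$. The iterate with coordinates $c=u/\sum_ju_j$ satisfies
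\[
 \|Rc\|_f^2=\lmin^{\alpha-2}\|c\|_2^2\asymp d^{3-2\alpha}.
\]
Since $e_j^\top Ae_j\ge1$ and $A\preceq4I$, the spectral measure of $e_j$ has mass at least $1/8$ on $[\frac12,4]$. So $\|r_j\|_f\gtrsim1$ for all $j\le k$. Choosing $d\asymp\sqrt\kappa$ gives $\Gamma_\alpha(\kappa)\gtrsim\kappa^{(2\alpha-3)/4}$.

\emph{Lower bound for $\alpha=3/2$.} Use the same matrix with $d=N^2$, and take $k=d-N$. Let $j\le k$ and $N^{-2}\le\omega\le1$, and put $\ell=\lceil\omega^{-1/2}\rceil\le N$. The vector $u_i=\max\{0,1-|i-j|/\ell\}$ vanishes at $i=d$. Using it in \eqref{eq:green} gives $K_\omega(r_j)\ge(2/\ell+\omega\ell)^{-1}\ge\frac14\omega^{-1/2}$. By \eqref{eq:power},
\[
 \|r_j\|_f^2\ge\frac{\log N}{2\pi}\qquad(j\le k).
\]
Next, let $E=\diag(d-j)$. Hardy's inequality \cite[Theorem 326]{HLP} gives $A\succeq\frac14E^{-2}$. Since the square root is operator monotone, $A^{-1/2}\preceq2E$. Let $H=\sum_{i=N}^{N^2}1/i\ge\log N$, and take the coordinates $c_j=1/(H(d-j))$ for $j\le k$. Then $\|Rc\|_f^2\le2c^\top Ec=2/H$. Choosing $N\asymp\kappa^{1/4}$ gives $\Gamma_{3/2}(\kappa)\gtrsim\log\kappa$.

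\emph{MINRES.} The map $x\mapsto A^{1/2}x$ sends $\K_k(A,b)$ onto $\K_k(A,A^{1/2}b)$. It sends the MINRES iterates for $b$ to the CG iterates for $A^{1/2}b$, and it turns the $A^\alpha$-norm of the error into the $A^{\alpha-1}$-norm.
\end{proof}

\subsection{General subspaces}
\label{ssec:index}

We now minimize over an arbitrary subspace $\Ss$, as in \cite{CS}, and define $x_f$ and $z_t$ accordingly. The first result covers, for example, rational Krylov subspaces that contain $b$.

\begin{corollary}
If $\Ind_A(\Ss)=1$ and $b\in(\Ss+A\Ss)\setminus A\Ss$, then the conclusions of Theorem \ref{thm:main} hold with $\Ss$ in place of $\K_k$.
\end{corollary}

\begin{proof}
As in \cite{CS}, write $\Ss=\Ss_1\oplus\Ss'$ orthogonally, where $\Ss_1$ is the largest invariant subspace in $\Ss$. Then $\Ss'$ has index one and contains no nonzero invariant subspace. Let $k=\dim\Ss'$. Each of the successive conditions $Av\in\Ss',\dots,A^{k-1}v\in\Ss'$ on $v\in\Ss'$ removes at most one dimension, so some $v\ne0$ satisfies all of them. Its grade exceeds $k$, since otherwise $\K_k(A,v)\subseteq\Ss'$ would be invariant. Hence $\Ss'=\K_k(A,v)$.

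Now $b=\gamma v+Ay$ with $\gamma\ne0$ and $y\in\Ss$. After translating $x$ by $y$, we may assume that $b=\gamma v$. A nonzero component of $x$ in $\Ss_1$ then strictly increases every $K_\omega(r(x))$ and every $\|r(x)\|_f$. So the statements reduce to those for $\Ss'=\K_k(A,b)$.
\end{proof}

For the next result there is no restriction on the index or on $b$. The proof combines \eqref{eq:dual} with the familiar expansion of a resolvent about a geometric sequence of poles.

\begin{theorem}
\label{thm:index}
Let $A$ be positive definite, let $\Ind_A(\Ss)=q$, and let $N\ge1$ be an integer. There is a subspace $\Y\subseteq\Ss$, depending only on $A$, $\Ss$ and $N$, with
\[
 \dim\Y\le qN(\lceil\log_2\kappa\rceil+4)
\]
and the following property. For every $b\in\F^n$ and $x\in\Ss$ there is $\hat x\in z_0+\Y$ such that, in every interpolation norm,
\[
 \tn{r(\hat x)}\le(1+3\cdot4^{-N})^{1/2}\,\tn{r(x)} .
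\]
\end{theorem}

\begin{proof}
Let $\W=A\Ss$ and $B=A^{-1}$, and use block notation for $\F^n=\W\oplus\W^\perp$. Then $r(z_0)=(0,b_2)$, and $\rank B_{12}=\dim(\W+B\W)-\dim\W=q$. Let
\[
 \Theta=\{0\}\cup\{2^\ell/\lmax\mid0\le\ell\le\lceil\log_2\kappa\rceil+1\}.
\]
Let $\Z\subseteq\W$ be the sum of the ranges of $(B_{11}+\theta'I)^{-i}B_{12}$ and $B_{11}^{i-1}B_{12}$, for $\theta'\in\Theta$ and $1\le i\le N$. Then $\Y:=A^{-1}\Z$ satisfies the dimension bound.

\emph{Step 1.} Suppose that $g_t(A)y\perp\W$. We claim that there is $e\in\W$ with
\begin{equation}
\label{eq:one}
 y_1-e\in\Z,\qquad\|e\|_{g_t}^2\le3\cdot4^{-N}\|y\|_{g_t}^2 .
\end{equation}
If $t=0$ then $y_1=0$, and if $t=\infty$ then $y_1=-B_{11}^{-1}B_{12}y_2$. In both cases take $e=0$. Otherwise put $\theta=1/t$, so that $(1+t)g_t(A)=I+B/\theta$ and $(B_{11}+\theta I)y_1=-B_{12}y_2$.

If $\theta\ge2/\lmin$, let $\psi(\beta)=-\beta/\theta$. If not, let $\psi(\beta)=(\theta'-\theta)/(\beta+\theta')$. Here $\theta'=0$ when $\theta\le1/(2\lmax)$, and otherwise $\theta'$ is the least point of $\Theta$ in $[\theta,2\theta]$. In all cases
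\[
 |\psi(\beta)|\le\tfrac12,\qquad(1+\beta/\theta)\,|\psi(\beta)|\le\tfrac32\qquad\text{for }1/\lmax\le\beta\le1/\lmin .
\]
Take $e=\psi(B_{11})^Ny_1$. The function $1-\psi(\beta)$ equals $(\beta+\theta)/\theta$ or $(\beta+\theta)/(\beta+\theta')$. Hence $y_1-e=\sum_{i<N}\psi(B_{11})^i(I-\psi(B_{11}))y_1$ lies in $\Z$. Moreover
\[
 (1+t)\|e\|_{g_t}^2=e^*(I+B_{11}/\theta)e\le3\cdot4^{-N}\|y_1\|_2^2\le3\cdot4^{-N}(1+t)\|y\|_{g_t}^2 .
\]

\emph{Step 2.} Let $f$ satisfy \eqref{eq:dual}, let $r=r(x_f)$, and put $y(t)=g_t(A)^{-1}f(A)r$. Then
\[
 g_t(A)y(t)\perp\W,\qquad\int y(t)\,d\sigma(t)=r,\qquad\int\|y(t)\|_{g_t}^2\,d\sigma(t)=\|r\|_f^2 .
\]
Let $e(t)$ be given by Step 1, and let $e=\int e(t)\,d\sigma(t)\in\W$. The vector $r-e$ has first block in $\Z$ and second block $b_2$, so it is the residual of a point of $z_0+\Y$. The Cauchy--Schwarz inequality and \eqref{eq:dual}, applied along each eigenvector of $A$, give $\|e\|_f^2\le\int\|e(t)\|_{g_t}^2\,d\sigma(t)$. Since $f(A)r\perp e$, we conclude from \eqref{eq:one} that
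\[
 \|r-e\|_f^2=\|r\|_f^2+\|e\|_f^2\le(1+3\cdot4^{-N})\,\|r(x)\|_f^2 .
\]
This holds for every Stieltjes function $f$. Apply Lemma \ref{lem:minimax} to the set $r(z_0+\Y)$ and the vector $(1+3\cdot4^{-N})^{1/2}\,r(x)$.
\end{proof}

\section{Open problems}
\label{sec:open}

\begin{enumerate}[(i)]
 \item What are the best constants in front of $\sqrt{\log\rho}$ and $\log\rho$ in Theorem \ref{thm:main}, and in the four regimes of Theorem \ref{thm:cg}? We have determined only the orders.
 \item The values $\|r(z_t)\|_f$ involve CG coefficients beyond step $k$. Given $f$, how many further steps are needed to identify a nearly optimal $t$?
 \item Is the dimension in Theorem \ref{thm:index} of the right order in all three parameters?
 \item Do analogues of Theorems \ref{thm:main} and \ref{thm:cg} hold for indefinite $A$, or in floating point arithmetic?
\end{enumerate}

\appendix
\section{Two facts about convex sets}

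\begin{lemma}
\label{lem:onto}
A continuous map $\Psi$ of a simplex into itself that sends every face into itself is onto.
\end{lemma}

\begin{proof}
The straight line homotopy between $\Psi$ and the identity sends the boundary into the boundary. So $\Psi$ has degree one at every interior point, and its image contains the interior. The image is also closed.
\end{proof}

\begin{lemma}
\label{lem:minimax}
Let $\mathcal D\subseteq\F^n$ be closed and convex, and let $r\in\F^n$. Suppose that for every Stieltjes function $f$ some $y\in\mathcal D$ satisfies $\|y\|_f\le\|r\|_f$. Then some $y\in\mathcal D$ satisfies $y\le_K r$.
\end{lemma}

\begin{proof}
For $y\in\mathcal D$ and a probability measure $\nu$ on $[0,\infty]$, put
\[
 F(y,\nu)=\int\big(\|y\|_{\varphi_\omega}^2-\|r\|_{\varphi_\omega}^2\big)\,d\nu(\omega).
\]
This function is convex and continuous in $y$, and affine and weakly continuous in $\nu$. The measures form a weakly compact convex set. By Sion's minimax theorem \cite{Sion} and the hypothesis,
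\[
 \inf_y\max_\nu F(y,\nu)=\max_\nu\inf_yF(y,\nu)\le0 .
\]
The function $\max_\nu F(y,\nu)$ is continuous and at least $\|y\|_2^2-\|r\|_2^2$, so its infimum over $\mathcal D$ is attained at some $y$. Taking $\nu=\delta_\omega$ gives $K_\omega(y)\le K_\omega(r)$ for every $\omega\ge0$.
\end{proof}

\end{document}
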